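# Optimal Generative Curation for Every Portfolio Size: Densities, Boundary Laws, and Endpoint Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative curation, a planner draws $m$ actions independently from a policy and a decision maker keeps the most desirable one. Li and Zhu described optimal policies on an interval when the quantitative score is negligible and the length scale of the Gaussian residual tends to infinity. For rough kernels, their theorem also requires $m=2$. We analyze the exact objective for every $m\ge2$, every length scale, and every smooth quantitative score. For kernels of index $\alpha\in(0,1)$, the optimal policy is unique and has a density. Its mass within distance $r$ of an endpoint is $(C+o(1))r^{(1-\alpha)/2}$, and we express $C$ exactly through the marginal value of widening the action space. In the Brownian case with a constant score, the policy has full support for every $m$. For smooth kernels, it consists of endpoint atoms and a bounded density. The two-point policy is never exactly optimal for a constant score, and we compute its first correction.

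## 1 Introduction

A planner who can show only a few alternatives must place them before learning what the decision maker prefers. Li and Zhu (2024) model this situation by writing desirability as a known quantitative score plus a Gaussian residual. The planner samples $m$ actions from a policy, and the decision maker picks the best one.

Their main structural result (Theorem 2 of their paper) links the optimal policy on $[-q,q]$ to the smoothness of the residual. Smooth kernels lead to equal masses at the two endpoints. Kernels that behave like $1-c|t|^{2\alpha}$, with $0<\alpha<1$, lead to a density proportional to $(q^2-a^2)^{-(1+\alpha)/2}$. Both conclusions omit the quantitative score and hold as the length scale $h$ tends to infinity. The second is proved only for $m=2$, whereas their synthetic experiments use $m=20$.

This leaves a natural question: *What does the optimal policy look like at the portfolio size, length scale, and quantitative score that the planner actually faces?*

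For $m=2$, the objective is a quadratic energy and classical potential theory applies. With a constant score, $m=3$ reduces to $m=2$. For larger portfolios, the optimality equation is nonlinear and its coefficients are Gaussian orthant probabilities. We avoid solving this equation. Instead, we deform the optimal policy slightly and bound the resulting loss from above and below. We then magnify the policy near an endpoint, where only pairwise interactions survive.

The paper makes three contributions.

1. **A boundary law for every portfolio size.** For rough kernels, the optimal policy has a density. The boundary exponent found for $m=2$ holds for every $m$ and $h$, and we identify the constant.
2. **Coverage of the action space.** The support becomes dense as $m$ grows. In the Brownian case, which is the large-$h$ limit of the exponential kernel, it is the whole interval for every $m$ when the score is constant.
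3. **The exact form of the smooth regime.** Atoms can occur only at the endpoints. For a constant score, the interior receives mass of order $h^{-2}$, spread uniformly to first order, with a coefficient that grows exponentially in $m$.

## 2 Related work

**Generative Curation.** Li and Zhu (2024) is the closest work. We use their model, and our first-order condition is the analogue of theirs. They also observed that the objective is concave. Lemma 4 below is a quantitative form of that observation.

**Energy Optimization.** The beta density for $m=2$ goes back to Pólya and Szegő (1931); see also Björck (1956). Much is known about pairwise energies. Gatheral et al. (2012) study convex kernels on an interval, including endpoint atoms. Carrillo et al. (2016) and Kimura and van Meurs (2020) prove regularity of minimizers. Excluding gaps through convexity of a potential is standard in this literature. For energies with more than two inputs, Bilyk et al. (2022) develop convexity and optimality conditions. We know of no earlier regularity or boundary result for the best-of-$m$ objective with $m\ge4$.

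**Random Search.** Al-Mharmah and Calvin (1996) showed that the $\mathrm{Beta}(2/3,2/3)$ sampling density is asymptotically optimal for maximizing Brownian motion as $m\to\infty$. Calvin and Glynn (1997) derive the limiting distribution of the error of random search. Our structural results concern the exact optimizer at fixed $m$.

**Analytical Tools.** We use Gaussian covariance differentiation (Plackett 1954), local nondeterminism (Berman 1973, Pitt 1978), difference quotients in the manner of Nirenberg, and the variation-diminishing property of Gaussian convolution (Karlin 1968). Our boundary formula is a Pohozaev-type identity: it equates a domain derivative with the square of a boundary coefficient. Ros-Oton and Serra (2014) proved such an identity for the fractional Laplacian.

## 3 Generative Curation on an Interval

### 3.1 Problem setup

Let $\mathcal A=[-q,q]$ and $m\ge2$. Desirability is $\ell=Y+U$. The score $Y\in C^3(\mathcal A)$ is deterministic, and $U$ is a continuous centered Gaussian process on $\mathbb R$ with stationary increments. Write

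$$
\gamma(t)=\mathbb E(U(t)-U(0))^2,\qquad d=\sqrt\gamma,\qquad W(a_1,\dots,a_k)=\mathbb E\max_{i\le k}\ell(a_i).
$$

The planner solves

$$
V=\max_\pi F(\pi),\qquad F(\pi)=\mathbb E\,W(A_1,\dots,A_m),\qquad A_1,\dots,A_m\overset{\text{i.i.d.}}{\sim}\pi, \tag{1}
$$

over all probability measures on $\mathcal A$. No surrogate objective is used. For constant $Y$, this is the pure qualitative problem of Li and Zhu. We consider two classes of residuals.

**Assumption 1 (Rough residual).** There are $\alpha\in(0,1)$, $b,c>0$, and an even function $f(\xi)\ge c(1+|\xi|)^{-1-2\alpha}$ such that $\gamma(t)=\int|e^{it\xi}-1|^2f(\xi)\,d\xi$. Moreover, $\gamma\in C^4(0,\infty)$ and

$$
\gamma^{(j)}(t)=b^2\frac{d^j}{dt^j}t^{2\alpha}+o(t^{2\alpha-j})\quad\text{as }t\downarrow0,\qquad j=0,\dots,4.
$$

This covers fractional Brownian motion, Matérn kernels of order $\alpha$, and the kernels $\sigma^2\exp(-|t/h|^{2\alpha})$, for all $\sigma,h>0$. The exponential kernel has $\alpha=1/2$.

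**Assumption 2 (Smooth residual).** The covariance of $U$ is $\sigma^2\varphi((a-a')/h)$ with $\sigma,h>0$. Here $\varphi$ is the characteristic function of an even probability density with moments $\lambda_j$, and $\lambda_6<\infty$.

The squared exponential kernel is an example, with $\lambda_4/\lambda_2=3$.

### 3.2 Optimality conditions

**Proposition 1 (Unique optimal policy).** *Under either assumption, Problem (1) has a unique solution $\pi^\star$. Let $\Delta(a)=\mathbb E\,W(a,A_2,\dots,A_m)$, with the $A_i$ drawn from $\pi^\star$. Then $\Delta\le V$ on $\mathcal A$, with equality on $\operatorname{supp}\pi^\star$.*

Appendix A contains the proof. From now on, the $A_i$ are drawn from $\pi^\star$, independently of $U$.

For a smooth function $v$, let $\pi_t^v$ be the image of $\pi^\star$ under $a\mapsto a+tv(a)$. Extend $Y$ to a compactly supported $C^3$ function on $\mathbb R$, so that $F(\pi_t^v)$ is defined. Under Assumption 1, Lemma 3 shows that

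$$
D(v)=\frac{d}{dt}F(\pi_t^v)\Big|_{t=0}
$$

exists. Define

$$
\tau_\pm=D\Big(\frac{a\pm q}{2q}\Big),\qquad
p_\pm=\mathbb P\big(\ell(\pm q)>\ell(A_i)\text{ for all }i\le m-2\big).
$$

Thus $\tau_\pm$ is the marginal value of stretching the policy past the endpoint $\pm q$. It is nonnegative because contracting the policy is feasible. The number $p_\pm>0$ is the chance that this endpoint beats $m-2$ recommendations, with $p_\pm=1$ when $m=2$.

## 4 Kernel Regimes for Every Portfolio Size

### 4.1 Rough Kernels

Let $B$ denote the beta function, and put

$$
\beta=\frac{1-\alpha}{2},\qquad
\Lambda_\alpha=\sqrt{\frac\pi2}\;\alpha\beta^2B(\alpha,\beta)\tan\frac{\pi\alpha}{2}.
$$

**Theorem 1 (Space-filling regime).** *Under Assumption 1, the following hold for every $m\ge2$ and every $Y\in C^3(\mathcal A)$.*

1. **Density.** *The policy $\pi^\star$ has a density $\rho$. The function $(q^2-a^2)\rho(a)$, extended by zero, belongs to the Sobolev space $H^\beta(\mathbb R)$.*

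2. **Boundary law.** *At each endpoint,*
$$
\lim_{r\downarrow0}\frac{\pi^\star\{a:|a\mp q|\le r\}}{r^{\beta}}
=\left(\frac{\tau_\pm}{m(m-1)\,b\,p_\pm\Lambda_\alpha}\right)^{1/2}. \tag{2}
$$
*If $Y$ is constant and $\gamma'>0$ on $(0,2q]$, both limits are positive.*

3. **Coverage.** *For every $\varepsilon>0$ and all sufficiently large $m$, every point of $\mathcal A$ lies within $\varepsilon$ of $\operatorname{supp}\pi^\star$.*

4. **Full support.** *If $Y$ is constant and $\gamma(t)=b^2|t|$, then $\operatorname{supp}\pi^\star=\mathcal A$.*

Appendix B contains the proof. Statement 1 says that an optimal policy almost surely never repeats an action, however strongly a smooth score favors it. Statement 2 separates two effects. Roughness alone fixes the exponent, while portfolio size, length scale, and score enter through the constant. The boundary concentration of order $r^\beta$ disappears exactly when widening the action space has no first-order value.

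Statement 4 also covers the triangular kernel $\sigma^2(1-|t|/h)_+$ with $h\ge2q$, whose increments on $\mathcal A$ are Brownian.

The next result returns to the limit studied by Li and Zhu and uses only their hypothesis on the kernel.

**Corollary 1 (Large length scales).** *Let $Y=0$ and let the kernel be $\varphi((a-a')/h)$, where $\varphi(t)=1-c|t|^{2\alpha}+o(|t|^{2\alpha})$, $c>0$, and $0<\alpha<1$. For every $m\ge2$, optimal policies converge weakly as $h\to\infty$ to the optimal policy for $\gamma(t)=|t|^{2\alpha}$. This limit satisfies Theorem 1 with $b=1$ and $\tau_\pm=\alpha V/(2q)$.*

*For $m=2,3$, its density is proportional to $(q^2-a^2)^{\beta-1}$. For $m=4$ and all sufficiently small $\alpha$, it is not.*

The proof is in Appendix C. The beta policy is therefore not optimal in general, although its boundary exponent persists.

### 4.2 Smooth Kernels

**Theorem 2 (Endpoint regime).** *Under Assumption 2, the following hold for every $m\ge2$.*

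1. **Structure.** *For every $Y\in C^3(\mathcal A)$, the restriction of $\pi^\star$ to $(-q,q)$ has a bounded density.*

2. **Endpoint atoms.** *If $Y$ is constant, $\frac12(\delta_{-q}+\delta_q)$ is not optimal. If also $\varphi'<0$ on $(0,2q/h]$, then $0<\pi^\star(\{-q\})=\pi^\star(\{q\})<1/2$.*

3. **First correction.** *If $Y$ is constant, then for fixed $m$ as $h\to\infty$, uniformly in $0<a\le q$,*
$$
\pi^\star\big((-a,a)\big)=\frac{2^{m-4}}{m-1}\,\frac{\lambda_4}{\lambda_2}\,\frac{qa}{h^2}+o(h^{-2}). \tag{3}
$$

Appendix D contains the proof. Statement 3 refines the asymptotic endpoint result of Li and Zhu and shows its sensitivity to $m$. For the squared exponential kernel, the leading interior mass is $0.75\,(q/h)^2$ when $m=2$, and about $10^4(q/h)^2$ when $m=20$.

## 5 Discussion

The distinction between smooth and rough residuals holds for the exact curation problem at every portfolio size. Rough kernels give densities with a common boundary exponent. Smooth kernels allow atoms, but only at the endpoints.

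Some questions remain open. We do not give a closed form for the density when $m\ge4$, and (2) describes mass near an endpoint rather than pointwise values of the density. Full support for every $m$ is proved only in the Brownian case. Our regularity arguments also rely on the action space being one-dimensional.

## Appendix A: Proof of Proposition 1 and a Derivative Formula

In the appendices, $c$ and $C$ are positive constants that may depend on the model, on $m$, and on a fixed test function. The standard normal density is $\phi$.

Under either assumption, $U$ has a spectral density. Since a nonzero exponential sum has isolated zeros, the vector $(U(a_i)-U(a_1))_{i\ge2}$ is nondegenerate whenever the $a_i$ are distinct.

**Proof of Proposition 1.** The function $W$ is continuous, so $F$ is weakly continuous and has a maximizer $\pi^\star$. The derivative of $F$ at $\pi^\star$ toward $\delta_a$ is $m(\Delta(a)-V)$, so $\Delta\le V$. Since $\Delta$ is continuous and $\int\Delta\,d\pi^\star=V$, equality holds on the support.

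Let $\pi$ be any policy, and put $\nu=\pi-\pi^\star$ and $\bar\pi=(\pi+\pi^\star)/2$. For continuous $u$, define

$$
G_u^\pi(x)=\pi\{u\le x\},\qquad Q_u=G_u^\pi-G_u^{\pi^\star},\qquad
\mathcal H(u)=\int(G_u^{\bar\pi})^{m-2}Q_u^2\,dx.
$$

Given $\ell$, the best value under $\pi$ has distribution function $(G_\ell^\pi)^m$. Optimality and the binomial theorem give

$$
\begin{aligned}
V-F(\pi)&\ge2F(\bar\pi)-F(\pi)-V\\
&=\mathbb E\int\big[(G_\ell^\pi)^m+(G_\ell^{\pi^\star})^m-2(G_\ell^{\bar\pi})^m\big]dx
\ \ge\ \frac{m(m-1)}4\,\mathbb E\mathcal H(\ell).
\end{aligned}\tag{4}
$$

Suppose $\pi$ is also optimal. Since $|Q_\ell|\le2G_\ell^{\bar\pi}$, (4) forces $Q_\ell=0$ almost surely. Hence $\int e^{\ell(a)-\ell(0)}\nu(da)=0$ almost surely.

Let $\zeta$ be a linear combination of increments of $U$, and let $g_\zeta(a)=\operatorname{Cov}(\zeta,U(a)-U(0))$. Multiplying by $e^\zeta$ and taking expectations yields

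$$
\int e^{g_\zeta(a)}e^{Y(a)+\gamma(a)/2}\nu(da)=0.
$$

The functions $e^{g_\zeta}$ span an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives $\nu=0$. ∎

**Lemma 1 (Derivative formula).** *At distinct points, $W$ is continuously differentiable, and*

$$
\partial_{a_i}W=Y'(a_i)\,\mathbb P\big(\ell(a_i)=\max_l\ell(a_l)\big)+\sum_{j\ne i}d'(a_i-a_j)\theta_{ij},
$$

*where*

$$
\theta_{ij}=\phi\Big(\frac{Y(a_i)-Y(a_j)}{d(a_i-a_j)}\Big)\,
\mathbb P\big(\ell(a_i)=\max_l\ell(a_l)\ \big|\ \ell(a_i)=\ell(a_j)\big).
$$

*Moreover, $0<\theta_{ij}=\theta_{ji}\le(2\pi)^{-1/2}$.*

**Proof.** Add the same independent standard normal variable to all coordinates. This leaves $W$ unchanged and makes the vector nondegenerate. For a Gaussian vector with mean $\mu$ and covariance $\Sigma$, differentiating the density gives

$$
\dot W=\sum_i\dot\mu_i\,\mathbb E\,\partial_i\max+\tfrac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E\,\partial_{ij}\max,
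$$

with derivatives of the maximum taken as distributions. The rows of its Hessian sum to zero. For $i\ne j$,

$$
\partial_{ij}\max=-\delta(x_i-x_j)\,\mathbf 1\{x_i\ge x_l\text{ for all }l\ne i,j\}.
$$

The covariance term is therefore $\frac12\sum_{i<j}\dot\gamma_{ij}\theta_{ij}/\sqrt{\gamma_{ij}}$, where $\gamma_{ij}=\gamma(a_i-a_j)$. Now use $\gamma'=2dd'$. Positivity of $\theta_{ij}$ follows from nondegeneracy. ∎

When $Y=0$, symmetry makes $W$ half the expected range. The range of three numbers is half the sum of their pairwise distances, so

$$
W(a_1,a_2)=\frac{d(a_1-a_2)}{\sqrt{2\pi}},\qquad
W(a_1,a_2,a_3)=\frac{\sum_{i<j}d(a_i-a_j)}{2\sqrt{2\pi}}. \tag{5}
$$

## Appendix B: Proof of Theorem 1

Assumption 1 implies that $d>0$ away from zero and that, as $t\downarrow0$,

$$
d(t)\sim bt^\alpha,\qquad d'(t)\sim b\alpha t^{\alpha-1},\qquad d''(t)\sim-b\alpha(1-\alpha)t^{\alpha-2}. \tag{6}
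$$

### B.1 Three estimates

**Lemma 2 (Admissible shifts).** *For $g\in C_c^2(\mathbb R)$, there is $\zeta_g$ in the closed linear span of the increments of $U$ such that*

$$
\operatorname{Cov}(\zeta_g,U(a)-U(s))=g(a)-g(s),\qquad
\operatorname{Var}\zeta_g\le C\int|\hat g(\xi)|^2(1+|\xi|)^{1+2\alpha}d\xi<\infty.
$$

**Proof.** If $\nu$ is a finitely supported signed measure of total mass zero, then $\operatorname{Var}\int U\,d\nu=\int|\hat\nu|^2f$. Fourier inversion and the Cauchy–Schwarz inequality give

$$
\Big|\int g\,d\nu\Big|^2\le C\Big(\int|\hat g|^2/f\Big)\operatorname{Var}\int U\,d\nu.
$$

Apply the Riesz representation theorem. ∎

The next lemma bounds the cost of a deformation, even when recommendations are very close together.

**Lemma 3 (Cost of a deformation).** *For smooth $v$,*

$$
F(\pi_t^v)=V+tD(v)+O(t^2).
$$

*The map $D$ is linear, and $D(v)=0$ whenever $v(-q)=v(q)=0$.*

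**Proof.** Write $T_t(a)=a+tv(a)$, and take $|t|$ small enough that $1/2\le T_t'\le2$ on $\mathcal A$. Fix a portfolio with distinct points $a_1<\dots<a_k$, where $k\le m$. Put

$$
l_i=a_{i+1}-a_i,\qquad X_i(t)=l_i^{-\alpha}\big(\ell(T_ta_{i+1})-\ell(T_ta_i)\big).
$$

We claim that the mean and covariance of $X(t)$, together with their first two $t$-derivatives, are bounded uniformly over portfolios. For the mean, this follows from $Y\in C^3$. For the variances, it follows from $|\gamma^{(j)}(x)|\le Cx^{2\alpha-j}$ on $(0,4q]$. For $i<j$, the covariance is

$$
\frac1{2l_i^\alpha l_j^\alpha}\int_{a_i}^{a_{i+1}}\!\int_{a_j}^{a_{j+1}}\gamma''(T_ty-T_tx)\,T_t'(x)T_t'(y)\,dy\,dx.
$$

The integrand and its first two $t$-derivatives are bounded in absolute value by

$$
C(y-x)^{2\alpha-2}\le C(a_{i+1}-x)^{\alpha-1}(y-a_j)^{\alpha-1}.
$$

This bound integrates to $Cl_i^\alpha l_j^\alpha$, proving the claim.

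Next, let $g$ be a fixed smooth bump, translated and rescaled to width $T_ta_{i+1}-T_ta_i$, so that $g(T_ta_{i+1})=1$ and $g=0$ on $(-\infty,T_ta_i]$. Lemma 2 gives $\operatorname{Var}\zeta_g\le Cl_i^{-2\alpha}$. The variable $\zeta_g$ has covariance $l_i^{-\alpha}$ with $X_i$ and covariance zero with $X_1,\dots,X_{i-1}$. By Cauchy–Schwarz,

$$
\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1})\ge c.
$$

The covariance matrix thus has bounded entries and determinant bounded below. Its eigenvalues lie in a fixed interval $[c,C]$. It follows that the density of $X(t)$ and its first two $t$-derivatives are bounded by $Ce^{-c|x|^2}$. Since

$$
W(T_ta_1,\dots,T_ta_k)=Y(T_ta_1)+\mathbb E\max_{0\le j<k}\sum_{i\le j}l_i^\alpha X_i(t),
$$

the left side has two uniformly bounded $t$-derivatives. Averaging over portfolios proves the expansion, and Lemma 1 gives linearity.

If $v(\pm q)=0$, then $\pi_t^v$ is feasible for small $t$ of either sign. Hence $D(v)=0$. ∎

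For $N\in L^2(\mathbb R)$, define

$$
[N]^2=\int_0^\infty t^{\alpha-2}\|N(\cdot+t)-N\|_2^2\,dt.
$$

Since $\alpha-2=-1-2\beta$, the quantity $([N]^2+\|N\|_2^2)^{1/2}$ is an equivalent norm on $H^\beta(\mathbb R)$. It is finite for compactly supported functions of bounded variation.

**Lemma 4 (Stability).** *Let $\pi$ be a policy and let $N(a)=(\pi-\pi^\star)((-\infty,a])$. Then*

$$
[N]^2+\|N\|_2^2\le C\big(V-F(\pi)\big)+C\|N\|_1^2.
$$

**Proof.** We use the notation of Appendix A. First, we bound the loss below by a pairwise energy. Let $\zeta=\zeta_Y$ and $\varsigma^2=\operatorname{Var}\zeta$. The functional $\mathcal H$ depends only on increments. The Cameron–Martin formula and the symmetry $(U,\zeta)\mapsto(-U,-\zeta)$ give

$$
\mathbb E\mathcal H(\ell)=\tfrac12e^{-\varsigma^2/2}\,\mathbb E\big[e^\zeta\mathcal H(U)+e^{-\zeta}\mathcal H(-U)\big].
$$

Here $\mathcal H(-u)=\int(1-G_u^{\bar\pi})^{m-2}Q_u^2\,dx$. Since $\max(G,1-G)\ge1/2$ and $|\zeta|\le(1+\zeta^2)/2$, inequality (4) yields

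$$
V-F(\pi)\ge c\,\mathbb E\Big[e^{-\zeta^2/2}\int Q_U^2\,dx\Big].
$$

Because $\nu$ has total mass zero,

$$
\int Q_u^2\,dx=-\tfrac12\iint|u(a)-u(s)|\,\nu(da)\nu(ds).
$$

Under the probability measure with density proportional to $e^{-\zeta^2/2}$, the increment $U(a)-U(s)$ is centered Gaussian with standard deviation

$$
\tilde d(a,s)=\Big(\gamma(a-s)-\frac{(Y(a)-Y(s))^2}{1+\varsigma^2}\Big)^{1/2}.
$$

Consequently,

$$
V-F(\pi)\ge-c\iint\tilde d\,d\nu\,d\nu. \tag{7}
$$

Second, we replace $\tilde d$ by $d$. Put $z=(Y(a)-Y(s))/d(a-s)$, so that $|z|\le\varsigma$ by Cauchy–Schwarz. Then

$$
R(a,s):=\tilde d(a,s)-d(a-s)=d(a-s)\,\omega(z),
$$

where $\omega(z)=(1-z^2/(1+\varsigma^2))^{1/2}-1$ is smooth on $[-\varsigma,\varsigma]$ and $\omega(0)=\omega'(0)=0$.

With $t=|a-s|$, the derivatives of $z$ of order $j\le2$ are $O(t^{1-\alpha-j})$. Hence those of $R$ are $O(t^{2-\alpha-j})$. In particular, $R$ is $C^1$ across the diagonal and its mixed derivative is integrable. Two integrations by parts and Young's inequality give

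$$
\Big|\iint R\,d\nu\,d\nu\Big|\le C\iint_{\mathcal A^2}\frac{|N(a)N(s)|}{|a-s|^{\alpha}}\,da\,ds\le C\|N\|_2^2. \tag{8}
$$

Third, we estimate the energy of $d$. Let $d_0$ be $d$ times a smooth even cutoff equal to one on $[-2q,2q]$. We have

$$
d_0(x)=-\int_0^\infty\min(|x|,t)\,d_0''(t)\,dt,\qquad
\|N(\cdot+t)-N\|_2^2=-\iint\min(|a-s|,t)\,d\nu\,d\nu.
$$

By (6), $-d_0''(t)\ge ct^{\alpha-2}$ near zero. Therefore

$$
-\iint d(a-s)\,d\nu\,d\nu=-\int_0^\infty d_0''(t)\|N(\cdot+t)-N\|_2^2\,dt\ge c[N]^2-C\|N\|_2^2. \tag{9}
$$

Finally, comparing $N$ with its moving average over intervals of length $\varepsilon$ gives

$$
\|N\|_2^2\le2\varepsilon^{1-\alpha}[N]^2+2\varepsilon^{-1}\|N\|_1^2.
$$

Combine this with (7)–(9) and take $\varepsilon$ small. ∎

### B.2 Proof of Statement 1

Let $N_t$ be the distribution function of $\pi_t^v-\pi^\star$. Then $\|N_t\|_1\le|t|\sup_{\mathcal A}|v|$, and $N_t/t\to-v\pi^\star$ in the sense of distributions.

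First take $v(a)=q^2-a^2$. Lemma 3 gives $V-F(\pi_t^v)=O(t^2)$. By Lemma 4, $N_t/t$ is bounded in $H^\beta$. Hence $v\pi^\star\in H^\beta\subset L^2$, and $\pi^\star$ has a density on $(-q,q)$.

Next take $v(a)=(q-a)/(2q)$ and a small $t>0$. The policy $\pi_t^v$ is supported on $[-q+t,q]$, and Lemmas 3 and 4 give $[N_t]^2\le Ct$. The function $N_t$ vanishes to the left of $-q$ and equals $-\pi^\star([-q,a])$ for $a\in[-q,-q+t)$. In the identity

$$
[N_t]^2=\iint_{s<a}(N_t(a)-N_t(s))^2(a-s)^{\alpha-2}\,ds\,da,
$$

keep only $s\in(-q-t,-q)$ and $a\in(-q+t/2,-q+t)$. This gives $t^\alpha\pi^\star([-q,-q+t/2])^2\le Ct$. Enlarging $C$ to cover large $r$, we obtain

$$
\pi^\star([-q,-q+r])\le Cr^\beta\qquad\text{for all }r>0. \tag{10}
$$

The same holds at $q$ by reflection. Neither endpoint is an atom, and Statement 1 follows. ∎

### B.3 Proof of Statement 2

Let $\Theta(a,s)$ be the expectation of $\theta_{12}$ for the portfolio $(a,s,A_3,\dots,A_m)$. Let $P(a)$ be the probability that $a$ beats $A_2,\dots,A_m$. The policy has no atoms and $|d'(x)|\le C|x|^{\alpha-1}$ is integrable. Lemma 1 and Fubini's theorem therefore show that $\Delta$ is absolutely continuous, with

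$$
\Delta'(a)=Y'(a)P(a)+(m-1)\int d'(a-s)\Theta(a,s)\,\pi^\star(ds)\quad\text{for a.e. }a, \tag{11}
$$

and that

$$
D(v)=m\int vY'P\,d\pi^\star+\binom m2\iint(v(a)-v(s))\,d'(a-s)\Theta(a,s)\,\pi^\star(da)\pi^\star(ds). \tag{12}
$$

If $Y$ is constant and $\gamma'>0$ on $(0,2q]$, then (12) gives $\tau_\pm>0$.

By reflection, it suffices to prove (2) at the left endpoint. Translate the interval so that $\mathcal A=[0,2q]$.

*Step 1: The pair weight near the endpoint.* Fix $a_3,\dots,a_m>0$, and let $a,s\to0$ with $a\ne s$. Then

$$
\operatorname{Cov}\big(U(a)-U(s),U(a_j)-U(a)\big)=O\big(|a-s|+|a-s|^{2\alpha}\big)=o(d(a-s)).
$$

Also $Y(a)-Y(s)=o(d(a-s))$. The conditional law of $(\ell(a_j)-\ell(a))_j$ given $\ell(a)=\ell(s)$ thus converges to the law of $(\ell(a_j)-\ell(0))_j$. Each limiting coordinate has a density. Bounded convergence gives

$$
\Theta(a,s)\to p_-/\sqrt{2\pi}.
$$

Put $c_0=bp_-/\sqrt{2\pi}$, and define

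$$
\chi(x)=\alpha\operatorname{sgn}(x)|x|^{\alpha-1},\qquad
\chi_r(x,y)=r^{1-\alpha}d'(r(x-y))\Theta(rx,ry).
$$

For distinct $x,y\in[0,2q/r]$, we have

$$
|\chi_r(x,y)|\le C|x-y|^{\alpha-1},\qquad \chi_r(x,y)=(c_0+o(1))\chi(x-y). \tag{13}
$$

The second relation is uniform on bounded sets as $r\downarrow0$.

*Step 2: Rescaling.* Define $\mu_r(E)=r^{-\beta}\pi^\star(rE)$. By (10) and a dyadic decomposition,

$$
\mu_r([0,L])\le CL^\beta,\qquad \int_{y>L}y^{\alpha-1}\mu_r(dy)\le CL^{-\beta}\qquad(L>0). \tag{14}
$$

Every sequence $r\downarrow0$ has a subsequence along which $\mu_r$ converges vaguely on $[0,\infty)$. Fix such a subsequence. Its limit $\mu$ also satisfies (14).

Let $v$ be smooth and compactly supported, with $v(0)=1$. Lemma 3 gives $D(v(\cdot/r))=-\tau_-$ for all small $r$. Apply (12) to $v(\cdot/r)$. The first term is $O(r^\beta)$. Since $2\beta=1-\alpha$, the double integral is

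$$
\iint(v(x)-v(y))\chi_r(x,y)\,\mu_r(dx)\mu_r(dy).
$$

The function $(v(x)-v(y))\chi(x-y)$ extends continuously to the diagonal. By (13) and (14), the region $\max(x,y)>L$ contributes $O(L^{-\beta})$ for large $L$, uniformly in $r$. We may therefore pass to the limit:

$$
\tau_-=-\binom m2c_0\iint(v(x)-v(y))\chi(x-y)\,\mu(dx)\mu(dy). \tag{15}
$$

Next, put $\Phi_r(x)=r^{-\alpha-\beta}(\Delta(rx)-\Delta(0))$. By (11),

$$
\Phi_r(x)=O(r^\beta x)+(m-1)\int\!\!\int_0^x\chi_r(z,y)\,dz\,\mu_r(dy).
$$

By (13) and (14), these functions are uniformly $\alpha$-Hölder on bounded sets and converge locally uniformly to $(m-1)c_0\Phi$, where

$$
\Phi(x)=\int\big(|x-y|^\alpha-y^\alpha\big)\mu(dy).
$$

Proposition 1 says that $\Phi_r$ is maximal on $\operatorname{supp}\mu_r$. Every point of $\operatorname{supp}\mu$ is a limit of points of these supports. Hence $\Phi$ attains its maximum over $[0,\infty)$ at every point of $\operatorname{supp}\mu$.

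*Step 3: The shape of the limit.* Suppose $\mu\ne0$. The function $\Phi$ is strictly decreasing to the left of the support, strictly increasing to its right, and strictly concave on any gap between support points. Any such interval would contradict maximality. Thus $\operatorname{supp}\mu=[0,\infty)$ and $\Phi\equiv\Phi(0)=0$.

By (14), $\mu$ has no atom at zero. Let $\tilde\mu$ be the image of $y^{-\beta}\mu(dy)$ under $y\mapsto\log y$. Its mass on unit intervals is uniformly bounded. The equation $\Phi=0$ becomes

$$
\int K(w-u)\,\tilde\mu(dw)=0\quad(u\in\mathbb R),\qquad
K(w)=e^{\beta w}\big(|1-e^w|^\alpha-e^{\alpha w}\big).
$$

Here $|K(w)|\le Ce^{-\beta|w|}$. Put $z=\beta+i\xi$, substitute $y=e^w$, and split the integral at $y=1$. With the beta function continued analytically,

$$
\begin{aligned}
\int K(w)e^{i\xi w}dw&=B(z,1+\alpha)+B(-\alpha-z,1+\alpha)\\
&=-\frac2\pi\Gamma(1+\alpha)\sin\frac{\pi\alpha}2\;\Gamma(z)\Gamma(-\alpha-z)\cos\Big(\pi z+\frac{\pi\alpha}2\Big).
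\end{aligned}
$$

The second line uses the reflection formula. The cosine equals $-i\sinh(\pi\xi)$, so this smooth transform vanishes only at $\xi=0$.

The Fourier transform of the tempered measure $\tilde\mu$ is therefore supported at zero, and $\tilde\mu$ has a polynomial density. The bound on unit intervals forces that polynomial to be constant. Thus

$$
\mu([0,x])=c_\star x^\beta
$$

for some $c_\star\ge0$. This also covers the case $\mu=0$.

*Step 4: The constant.* Since $\alpha-1+2\beta=0$, the quantity

$$
T=\alpha\iint_{x<z<y}(y-x)^{\alpha-1}\mu(dx)\mu(dy)
$$

does not depend on $z>0$. Taking $z=1$ and substituting $x=uy$ gives

$$
T=\alpha\beta^2c_\star^2\int_0^1(1-u)^{\alpha-1}u^{\beta-1}\log\frac1u\,du
=\alpha\beta^2c_\star^2B(\alpha,\beta)\,\pi\tan\frac{\pi\alpha}2.
$$

Here we used $\alpha+\beta=1-\beta$ and the digamma identity $\psi(1-\beta)-\psi(\beta)=\pi\cot\pi\beta$.

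Writing $v(y)-v(x)=\int_x^yv'$, the double integral in (15) equals $2T\int_0^\infty v'=-2T$. Hence

$$
\tau_-=m(m-1)c_0T=m(m-1)\,b\,p_-\Lambda_\alpha c_\star^2.
$$

This determines $c_\star$ independently of the subsequence. Therefore $\mu_r([0,1])\to c_\star$, which is (2). ∎

### B.4 Proof of Statement 3

We return to $\mathcal A=[-q,q]$. Let $M=\max_{2\le i\le m}\ell(A_i)$. Proposition 1 and exchangeability give

$$
\mathbb E(\ell(a)-M)_+\le\mathbb E(\ell(A_1)-M)_+\le\frac1m\,\mathbb E\big(\max_{\mathcal A}\ell-\min_{\mathcal A}\ell\big).
$$

If the support avoids $(a-\varepsilon/2,a+\varepsilon/2)$, the left side is at least

$$
\mathbb E\Big(\ell(a)-\max_{s\in\mathcal A,\ |s-a|\ge\varepsilon/2}\ell(s)\Big)_+.
$$

This number does not depend on $m$, and it is positive. Indeed, after adding a sufficiently tall smooth bump at $a$, the difference is positive with positive probability. By Lemma 2 and the Cameron–Martin theorem, adding the bump preserves the null sets of the law of the increments.

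The support therefore meets this interval for all large $m$. Apply this conclusion to each point of a finite $\varepsilon/2$-net of $\mathcal A$. ∎

### B.5 Proof of Statement 4

Take $Y=0$ and $b=1$. Below, $Z$ is an independent standard normal variable.

**Lemma 5.** *Let $L$ be the maximum, including the starting value zero, of a finite random walk with independent centered Gaussian steps. Let $J_t(x)=\mathbb P(L+\sqrt tZ\le x)$. For $t>0$, $J_t(0)$ is positive and nondecreasing, and $J_t'(0)$ is positive and strictly decreasing.*

**Proof.** Let $J$ be the distribution function of $L$. We first show that $J(x)/x$ is nonincreasing on $(0,\infty)$. This is true for $L=0$, and a general $L$ is obtained in law by repeating the operation $L\mapsto(L+\sqrt tZ)_+$ with varying $t$. It suffices to show that this operation preserves the property.

Fix $c>0$. By the induction hypothesis, $g(y)=J(y)-cy$ is nonnegative to the left of some $x_0$ and nonpositive to its right. Moreover,

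$$
e^{(x-x_0)^2/2t}\big(J_t(x)-cx\big)=\frac1{\sqrt{2\pi t}}\int g(y)\,e^{x(y-x_0)/t}e^{(x_0^2-y^2)/2t}\,dy.
$$

The right side is nonincreasing in $x$, because $g(y)(y-x_0)\le0$. So $J_t(x)-cx$ cannot change sign from negative to positive. Since $c$ was arbitrary, $J_t(x)/x$ is nonincreasing on $(0,\infty)$. This completes the induction.

Using $\phi(x)=\int_x^\infty z\phi(z)\,dz$, we obtain

$$
J_t'(0)=\frac{\mathbb E\,\phi(L/\sqrt t)}{\sqrt t}=\int_0^\infty z^2\phi(z)\,\frac{J(z\sqrt t)}{z\sqrt t}\,dz.
$$

This is strictly decreasing in $t$, since $J(x)/x$ is nonincreasing and not constant. Finally, $J_t(0)=\mathbb P(Z\le-L/\sqrt t)$ is nondecreasing because $L\ge0$. ∎

Fix a nonempty finite set $S$ and a point $a\notin S$. Let $t$ and $u$ be the distances from $a$ to the nearest points of $S$ on its left and right. The maxima of $U(s)-U(a)$ over the two sides are independent. Their distribution functions $J_t$ and $\tilde J_u$ have the form in Lemma 5. For an empty side, take the distribution function to be identically one. Then

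$$
W(a,S)=\int_0^\infty\big(1-J_t(x)\tilde J_u(x)\big)\,dx.
$$

The heat equation $\partial_tJ_t=\frac12J_t''$ and integration by parts give

$$
2\,\partial_aW(a,S)=J_t'(0)\tilde J_u(0)-J_t(0)\tilde J_u'(0).
$$

As $a$ increases, $t$ increases and $u$ decreases. By Lemma 5, the first product is nonincreasing and the second is nondecreasing. At least one is strictly monotone. Thus $W(\cdot,S)$ is strictly concave on every interval disjoint from $S$.

Averaging over $S=\{A_2,\dots,A_m\}$ shows that $\Delta$ is strictly concave on any gap between support points. It would then exceed $V$ inside the gap, contradicting Proposition 1. There are therefore no gaps, and both endpoints belong to the support by Statement 2. ∎

## Appendix C: Proof of Corollary 1

Multiplying $U$ by a positive constant does not change the optimal policies. After such a rescaling, $\gamma(t)\to|t|^{2\alpha}$ uniformly on $[-2q,2q]$. Since $W$ is a continuous function of the matrix $(\gamma(a_i-a_j))$, the objectives converge uniformly over policies. Compactness and uniqueness for the limiting problem give weak convergence of the optimizers.

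In the limiting problem, stretching a portfolio by the factor $1+t/(2q)$ multiplies $W$ by $(1+t/(2q))^\alpha$. Hence $\tau_\pm=\alpha V/(2q)$.

Write $F_m$ for the objective with portfolio size $m$. By (5), $F_3=\frac32F_2$, and $F_2$ is a positive multiple of $\iint|a-s|^\alpha\,d\pi\,d\pi$. The maximizer of this energy is the policy $\pi_0$ with density proportional to $(q^2-a^2)^{\beta-1}$ (Pólya and Szegő 1931; Li and Zhu 2024, Theorem 2).

If $\pi_0$ were also optimal for $m=4$, comparing (2) for $m=2$ and $m=4$ would give

$$
F_4(\pi_0)/F_2(\pi_0)=6p_-,
$$

where $p_-$ is computed for $m=4$ under $\pi_0$. As $\alpha\downarrow0$, $\pi_0$ converges in total variation to the arcsine law, and $\gamma(t)\to1$ for $t\ne0$. The differences between values at distinct actions thus converge in law to those of i.i.d. normal variables. Hence $6p_-\to2$.

The left side converges to the ratio of the expected maxima of four and two i.i.d. standard normal variables. This ratio is $1.029\ldots/0.564\ldots<2$, a contradiction for small $\alpha$. ∎

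## Appendix D: Proof of Theorem 2

Since $\lambda_6<\infty$, the process $U$ has three mean-square derivatives. By Sobolev embedding, its paths are $C^2$ and $\mathbb E\|\ell\|_{C^2(\mathcal A)}<\infty$. This justifies the pathwise differentiations below.

**Statement 1.** Let $M=\max_{2\le i\le m}\ell(A_i)$ and $K=\sup_{\mathcal A}|\ell''|$. The function $a\mapsto\max(\ell(a),M)+Ka^2/2$ is convex. If $A_2$ is interior and $\ell(A_2)=M$, its derivative jumps by $|\ell'(A_2)|$ at $A_2$. Taking expectations, for interior points $a\le a'$,

$$
\Delta'(a'+)-\Delta'(a-)+(a'-a)\mathbb EK\ge\int_{[a,a']}j\,d\pi^\star,\qquad
j(s)=\mathbb E\big[|\ell'(s)|\,G_\ell^{\pi^\star}(\ell(s))^{m-2}\big].
$$

If $a$ and $a'$ are support points, Proposition 1 gives $\Delta'(a'+)\le0\le\Delta'(a-)$. Hence

$$
\int_{[a,a']}j\,d\pi^\star\le(a'-a)\,\mathbb EK. \tag{16}
$$

This excludes $\pi^\star=\delta_a$ for interior $a$. If $\pi^\star$ is a point mass at an endpoint, there is nothing to prove. Otherwise, use

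$$
j(s)\ge\mathbb E\big[|\ell'(s)|\,\pi^\star\{\ell<\ell(s)\}^{m-2}\big].
$$

The right side is positive, because $\pi^\star\ne\delta_s$ and $\ell'(s)\ne0$ almost surely. It is lower semicontinuous by Fatou's lemma, so it has a positive minimum on $\mathcal A$.

Thus (16) gives $\pi^\star([a,a'])\le C(a'-a)$ for interior support points $a\le a'$. Any compact interior interval that meets the support can be shrunk to one of this form without losing mass. Statement 1 follows.

**Statement 2.** Take $Y=0$. If $\pi^\star=\frac12(\delta_{-q}+\delta_q)$, then (5) gives

$$
\Delta(a)=\frac{d(q+a)+d(q-a)}{2\sqrt{2\pi}}+\text{constant}. \tag{17}
$$

Nondegeneracy makes the triangle inequality $d(2q)<2d(q)$ strict. Thus $\Delta(0)>\Delta(q)$, contradicting Proposition 1.

By uniqueness, $\pi^\star$ is symmetric, so its endpoint masses are equal and less than $1/2$. Now assume $\varphi'<0$ on $(0,2q/h]$. Lemma 1 gives $\partial_aW(a,S)<0$ for $a<\min S$. Hence $\Delta$ is strictly decreasing to the left of the support, which forces $-q\in\operatorname{supp}\pi^\star$.

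If $-q$ were not an atom, the same inequality and dominated convergence would give $\Delta'(-q+)<0$. Then $-q$ would be an isolated point of the support, and therefore an atom. This contradiction proves Statement 2.

**Statement 3.** For large $h$, the hypothesis of Statement 2 holds. Rescale so that $U(a)=hZ(a/h)/\sqrt{\lambda_2}$, where $Z$ now denotes a process with covariance $\varphi$. With $\eta=\lambda_4/(24\lambda_2h^2)$, Taylor expansion gives

$$
d'(t)=1-3\eta t^2+o(\eta)\quad\text{uniformly on }(0,2q]. \tag{18}
$$

The variable $U'(0)$ is standard normal, and $\mathbb E\sup_{\mathcal A}|U'-U'(0)|\to0$. On the event $\sup_{\mathcal A}|U'-U'(0)|<|U'(0)|$, the path is strictly monotone. For $a\notin S$ we have $\partial_aW(a,S)=\mathbb E[U'(a)\mathbf 1\{U(a)>\max_SU\}]$. It follows that, uniformly in such $a$ and $S$,

$$
\sqrt{2\pi}\,\partial_aW(a,S)=\mathbf 1\{a>\max S\}-\mathbf 1\{a<\min S\}+o(1). \tag{19}
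$$

Let $\varepsilon=\pi^\star((-q,q))>0$, and put $N(a)=\pi^\star([-q,a])-\frac12$ for $|a|<q$. This function is continuous and odd, and extends continuously by $N(\pm q)=\pm\varepsilon/2$.

Average over $S=\{A_2,\dots,A_m\}$. Conditional on $S\subset\{-q,q\}$, formula (17) applies exactly, and the difference of indicators in (19) has mean zero. The complementary event has probability at most $(m-1)\varepsilon$, and there we use (19). Together with (18), this gives, uniformly on $(-q,q)$,

$$
\sqrt{2\pi}\,\Delta'(a)=g(N(a))-6(1-\varepsilon)^{m-1}\eta qa+o(\eta+\varepsilon), \tag{20}
$$

where $g(x)=(\frac12+x)^{m-1}-(\frac12-x)^{m-1}$. This odd polynomial has nonnegative coefficients, and $c_m:=g'(0)=(m-1)2^{3-m}$.

At interior support points, $\Delta'=0$. Choose one with $N(a)=\varepsilon/4$. Then (20) gives $c_m\varepsilon/4\le C\eta+o(\varepsilon)$ with $C$ independent of $h$, so $\varepsilon=O(\eta)$. Hence

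$$
\sqrt{2\pi}\,\Delta'(a)=e(a)+o(\eta),\qquad e(a)=c_mN(a)-6\eta qa.
$$

In particular, $e=o(\eta)$ uniformly on the interior support points.

On a gap $(l,r)$ of the support, $N$ is constant and $e$ is decreasing. Since $\Delta$ is maximal at both $l$ and $r$, the mean value theorem gives $e(l)\le o(\eta)$ and $e(r)\ge-o(\eta)$, uniformly over gaps. Thus $e=o(\eta)$ on all of $\mathcal A$. Finally,

$$
\pi^\star((-a,a))=2N(a)=\frac{12\eta qa}{c_m}+o(\eta),
$$

which is (3). ∎
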